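# The cost of a deadline for optimal spread on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade that must be complete within $T$ steps needs more seeds than one that may run forever. We ask how many more, for the threshold model with uniform threshold $\theta$ on a lattice. On $\mathbb Z^d$ with $1\le\theta\le 2d-1$, a time-reversal argument shows that the extra seed density is at least of order $T^{-|\theta-d|-1}$. This order is correct for $\theta\le d$. Our main result is that it is also correct for the strict majority rule $\theta=d+1$ in every dimension $d\ge2$, up to a factor $\log T$ when $d\ge4$. The cost is then $T^{-2+o(1)}$, whereas the known construction in general dimension gives $O(1/T)$. As a consequence, for $d\ge3$ the smallest contagious set for strict majority on a torus of side $N$ divisible by $2(d+1)$ has $N^d/(d+1)+N^{d-2+o(1)}$ sites. On the square lattice with $\theta=3$, the optimal density is exactly $1/3+1/(6T^2)$ for $T=2,4,8,\dots$

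## I. Introduction

Irreversible threshold dynamics describe the spread of innovations, failures and magnetic order through a network. A basic control problem is to activate the whole network from few initially active nodes, called seeds. Altarelli, Braunstein, Dall'Asta and Zecchina [1] attacked it by message passing on the activation times, which requires a finite horizon $T$.

They also tested their algorithm on two planar lattices, where ordered solutions of optimal density exist for $T\to\infty$. At finite $T$, the algorithm found disordered configurations that were better than the truncated ordered ones. This raises a question about the model itself: how fast does the true optimum approach its limit as the deadline is relaxed?

The obvious way to meet a deadline is to cut the lattice into cells of side proportional to $T$ and to seed the walls between them. The extra density is then of order $1/T$. We show that for the strict majority rule the walls can be built with no extra seeds, apart from sparse cuts and the places where two walls meet. This lowers the cost to $T^{-2+o(1)}$ in every dimension $d\ge2$. We also show that the exponent cannot be improved, because the sites at which a cascade wastes influence must themselves seed a second cascade, running backwards in time.

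Section II reviews earlier work and defines the problem. Section III derives the time-reversal inequality and constructs the walls. Section IV collects the results, including those for the two lattices of [1]. The appendices contain the finite checks and the remaining proofs.

## II. The Spread Problem with a Deadline

### A. Related Work

Without a deadline, the optimal seed density on $\mathbb Z^d$ is $\max(0,1-d/\theta)$. For $\theta>d$, the lower bound is due to Balogh and Pete [2] and the construction to Balister, Bollobás, Johnson and Walters [3]. On a torus of side $N$, that construction has $O(N^{d-1})$ excess seeds. In the version of Jeger and Zehmakan [4] it runs in $O(N)$ steps, so a deadline costs $O(1/T)$. We know of no better upper bound for $d\ge3$ and $d<\theta<2d$. Lower bounds for tori without a deadline follow from the weak saturation numbers computed in [5].

For $d=2$ and $\theta=3$, the smallest contagious sets of tori and square grids are known [6–8], again without a deadline. Trade-offs between time and size were studied for reversible majority rules in [9]. Finite horizons on random regular graphs were treated by the cavity method in [10].

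Przykucki and Shelton [11] bounded the running time of smallest contagious sets for $\theta=d$. We use three devices that appear in their paper: diagonal hyperplanes of seeds, a quadratic potential, and the observation that a site which wastes nothing must have later neighbors. The new ingredient in our upper bound is the construction of the walls.

### B. The threshold model

Let $S$ be a set of seeds on a lattice of coordination number $K$. Seeds have activation time $t_x=0$. Any other site activates one step after $\theta$ of its neighbors are active. We call $S$ *$T$-contagious* if $t_x\le T$ for all $x$.

Let $\rho_\theta(T)$ be the infimum of the lower densities, along growing centered boxes, of $T$-contagious sets. On $\mathbb Z^d$ the *cost of the deadline* is
$$\Delta_\theta(T)=\rho_\theta(T)-\max(0,1-d/\theta).$$
The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$.

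For upper bounds we designate $\theta$ neighbors of each non-seed as its *parents*. A *chain* is a sequence of non-seeds, each a parent of the preceding one. If no chain has more than $T$ terms, then $S$ is $T$-contagious, by induction on the length of the longest chain starting at a site.

## III. Defects and Domain Walls

### A. Mapping on a time-reversed process

Consider first $\theta\le d$. Each site of the slab $\{0,1\}^{\theta-1}\times\mathbb Z^{d-\theta+1}$ has only $\theta-1$ neighbors outside it. Every non-seed in the slab therefore has an earlier neighbor in the slab. It follows that a $T$-contagious set meets every translate of $\{0,1\}^{\theta-1}\times[-T,T]^{d-\theta+1}$, so
$$\rho_\theta(T)\ge 2^{1-\theta}(2T+1)^{-(d-\theta+1)}.\tag{1}$$

Conversely, seed all sites with at least $d-\theta+1$ coordinates divisible by $L$. Any other site has at least $\theta$ neighbors with a smaller value of $\sum_j(x_j\bmod L)$, and we take $\theta$ of these as parents. This set is $dL$-contagious, so (1) has the correct order. Both arguments are standard (cf. [2,4]).

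Now let $d<\theta<2d$ and let $S$ be $T$-contagious. Let $q(x)$ be the number of strictly later neighbors of $x$ minus the number of strictly earlier ones. Then $q(x)\le2d$ for seeds and $q(x)\le 2d-2\theta$ for non-seeds. Call $x$ a *defect* if its inequality is strict, and let $D$ be the set of defects.

In the sum of $q$ over a box $\Lambda$, all interior edges cancel. Hence
$$|S\cap\Lambda|\ge\Big(1-\frac d\theta\Big)|\Lambda|+\frac{|D\cap\Lambda|}{2\theta}-O(|\partial\Lambda|).\tag{2}$$

A site outside $D$ has at least $2d-\theta\ge1$ strictly later neighbors. Run the dynamics with threshold $2d-\theta$ from the seed set $D$. By downward induction on $t_x$, each site $x$ is active by time $T-t_x$. Thus $D$ is $T$-contagious for the complementary threshold, and
$$\Delta_\theta(T)\ge\frac{\rho_{2d-\theta}(T)}{2\theta}.\tag{3}$$

### B. The layered solution

For the rest of Section III, let $d\ge3$ and $\theta=d+1$. Put $\sigma(x)=\sum_jx_j$ and $S_0=\{x:\theta\mid\sigma(x)\}$. This set has the limiting density $1/\theta$. For $1\le\ell\le d$, define a set of $d+1$ neighbors by
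$$\Pi_\ell(x)=\{x+e_j:j\le\ell\}\cup\{x-e_j:j\ge\ell\}.$$

Give a non-seed of level $y=\sigma\bmod\theta$ the parents $\Pi_y(x)$. On a step to a non-seed parent, the quantity $2\sum_j jx_j-y^2$ changes by
$$2j-2y-1\quad(\text{step }+e_j,\ j\le y),\qquad 2y-2j-1\quad(\text{step }-e_j,\ j\ge y).\tag{4}$$
Both changes are at most $-1$. Chains therefore never close up, but they can be infinite.

We interrupt them with oblique walls, placed along level sets of
$$u_i(x)=\sigma(x)-\theta x_i,\qquad 1\le i\le d-1.$$
A step $\pm e_j$ with $j\ne i$ changes $u_i$ by $\pm1$. A step $\mp e_i$, which we call *lateral*, changes it by $\pm d$. Since $u_i\equiv\sigma\pmod\theta$, the set $S_0$ is also given by $\theta\mid u_i$.

Each wall will consist of a *core*, which activates without outside help, and an end layer on each side of it. The core is denser in seeds than $S_0$. The end layers are thickened to compensate exactly.

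### C. Self-activating cores

Fix $i$. A core is an interval $[0,W]$ of values $u$ of $u_i$, with
$$W=w\theta-(d-1),\qquad w\in\{2,3,4\}.$$
In it, $w+1$ values are *marked*, including $0$ and $W$. Sites with a marked value are seeds. The intervals between consecutive marks are called *blocks*. For $d=4$ the marks depend on the parity of $x_i$. Each parity then has its own blocks, and a lateral step switches parity.

Suppose the blocks are ordered. For $u$ in a block $I$, a lateral value $u\pm d$ is *available* in any of three cases:

- it is marked;
- it lies in an earlier block;
- it equals $u+d$ and lies in $I$.

Let $b(u)\in\{0,1,2\}$ count the unavailable lateral values. Appendix A gives, for every $d\ge3$, marks and an order such that
$$\sum_{u\in I}b(u)=d-1\quad\text{for every block }I.\tag{5}$$

List the directions other than $i$ as $j_1,\dots,j_{d-1}$. Within a block $I$, put $B(u)=\sum_{v\in I,\,v\le u}b(v)$. The parents of a site with value $u\in I$ are its available lateral neighbors, together with
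$$x+e_{j_p}\ \ \text{for }p\le B(u),\qquad x-e_{j_p}\ \ \text{for }p>B(u-1).$$
By (5), $0\le B\le d-1$, so there are $(2-b(u))+(d-1+b(u))=\theta$ parents. Each is a seed, or lies in an earlier block, or lies in $I$.

On $I$, consider
$$\psi(x)=2\sum_p p\,x_{j_p}-\sum_{v\in I,\,v<u}\big(2B(v)+1\big)+M_1x_i .$$
A non-lateral parent step inside $I$ changes $\psi$ by $2p-2B(u)-1$ or by $2B(u-1)+1-2p$. Both are at most $-1$. A lateral parent step inside $I$ is $-e_i$, and it also lowers $\psi$ by at least 1 if the constant $M_1$ is large.

There are at most eight blocks. Consequently, **a chain in a core that stays in a region of diameter $O(L)$ has length $O(L)$.**

### D. Assembly of the walls

Let $L$ be large and put $A=L-w-1$. Define $S_i$ by a pattern of period $\theta L$ in $u_i$. The values $\theta,2\theta,\dots,A\theta$ are seeded, and a translated core occupies
$$[\,\theta A+2d-i+1,\ \theta L+1-i\,].$$
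The endpoints differ by $W$, as required. There are $A+w+1=L$ seeded values per period, for either parity of $x_i$. Hence $S_i$ has density exactly $1/\theta$.

The unseeded values outside the core are $u_i\equiv\theta a+y\pmod{\theta L}$, in the following ranges:

| layer | range of the level $y$ |
|---|---|
| ordinary, $0<a<A$ | $1\le y\le d$ |
| end, $a=0$ | $2-i\le y\le d$ |
| end, $a=A$ | $1\le y\le 2d-i$ |

The core and the end layers lie within distance $5\theta$ of $\theta L\mathbb Z$. Elsewhere $S_i$ agrees with $S_0$.

Call $x$ a *junction* if at least two of the $u_i(x)$ are within $6\theta$ of $\theta L\mathbb Z$. We define $S$ as follows. Junctions are seeds. If exactly one $u_i(x)$ is that close, $x$ has its status in $S_i$. If none is, $x$ has its status in $S_0$.

Off the junctions,
$$\mathbf 1_S=\mathbf 1_{S_0}+\sum_i(\mathbf 1_{S_i}-\mathbf 1_{S_0}).$$
The $u_i$ are linearly independent, so the junctions have density $O(L^{-2})$. Thus $S$ has density $1/\theta+O(L^{-2})$.

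One step changes each $u_j$ by less than $\theta$. Therefore a non-junction site and its non-junction neighbors are all described by a single pattern $S_i$.

In the cores of family $i$ we also seed the sites with $L\mid x_i$, which adds density $O(L^{-2})$. A chain in such a core can cross neither these sites nor the junctions. Along it, $x_i,u_1,\dots,u_{d-1}$ therefore vary by $O(L)$. These linear forms determine $x$, so Section III C shows that the chain has length $O(L)$.

### E. Bound on the activation times

It remains to treat the non-seeds outside the cores. Such a site has a level $y$, given by the table. It also has coordinates
$$n=(\sigma-y)/\theta,\qquad a_j=(n-x_j)\bmod L\in[0,A]\quad(1\le j\le d-1),$$
and at most one $a_j$ equals $0$ or $A$. Give it the label
$$\ell=\begin{cases}\min(y,i)+\max(y-d,0)&\text{if }a_i=A,\\ \max(y,i)+\min(y-1,0)&\text{if }a_i=0,\\ y&\text{otherwise.}\end{cases}$$
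In an end layer of family $i$, the labels thus run from $1$ to $d$ as $y$ increases, and only the label $i$ can be repeated.

The parents of the site are $\Pi_\ell(x)$, with one modification. In an end layer of family $i$, a site with $\ell\ne i$ has just one lateral parent, and we take it on the side of the core. It is $x-e_i$ if $a_i=A$, and $x+e_i$ if $a_i=0$.

Define
$$\tau_0=2\sum_{j<d}(d-j)a_j+2dy-\ell^2-2i(y-\ell),$$
where the last term is present only in the end layers of family $i$. Clearly $\tau_0=O(L)$. A step $\pm e_j$ at fixed $n$ changes the sum of the first two terms by $\pm2j$.

A step to a parent that is neither a seed nor a core site is of one of four kinds.

1. *From an ordinary layer.* The parent has the same $n$ and has label equal to its level. This holds even in an end layer, since the layer $a_i=A$ is entered at a level below $i$, and the layer $a_i=0$ at a level above $i$. By (4), $\tau_0$ drops by at least 1.

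2. *A step $\pm e_j$, $j\ne i$, within an end layer.* If the label changes, (4) applies with $\ell$ in place of $y$. Otherwise $\ell=i$ and $\tau_0$ changes by $-2|j-i|$.

3. *A lateral step from an end layer, away from the core.* Here $\ell=i$, and the parent lies in an ordinary layer with the same $n$. If $a_i=A$, then $i\le y\le d$ and the change is $-(y+1-i)^2$. If $a_i=0$, then $1\le y\le i$ and the change is $-(y-1-i)^2$. Both are at most $-1$.

4. *A lateral step from an end layer, toward the core.* Since $W>d$, the step cannot jump over the core, so it stays in the end layer. It sends $(n,y)$ to $(n-1,y+d)$ if $a_i=A$, and to $(n+1,y-d)$ if $a_i=0$. We call it a *leak*. It changes $\tau_0$ by at most a constant $M_0$.

In all four cases each $a_j$ changes by at most 1.

To control the leaks, we need a correction that increases with $n$ where $a_i=A$ and decreases with $n$ where $a_i=0$. Put $M=M_0+1$. For $0\le m<L$, let $f_m(z)$ vanish on $[0,4M]$ and interpolate linearly between the values
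$$f_m(4M2^s)=M\,(m\bmod 2^s),\qquad s=0,1,2,\dots$$
Its slope lies in $[0,1/4]$. Let $s(z)$ be the largest $s\ge0$ with $4M2^s\le z$, or $0$ if there is none. Then
$$f_m(z)-f_{m-1}(z)=M\quad\text{unless }2^{s(z)}\mid m.\tag{6}$$

Set $P=\min_ja_j$ and $Q=\min_j(A-a_j)$, and define
$$\tau=\tau_0+f_{n\bmod L}(P)+f_{(-n)\bmod L}(Q).$$
Finally, among the sites treated in this subsection, we seed those with
$$Q=0,\ \ 2^{s(P)}\mid(n\bmod L)\qquad\text{or}\qquad P=0,\ \ 2^{s(Q)}\mid((-n)\bmod L).\tag{7}$$

Steps of kinds 1–3 preserve $n$, so they lower $\tau$ by at least $1-\frac14-\frac14$. For a leak with $Q=0$, the last term of $\tau$ vanishes at both ends. If the leak starts at a non-seed, (6) and (7) show that it lowers $\tau$ by at least $M-\frac14-M_0$. The case $P=0$ is symmetric.

Since $\tau=O(L)$, a chain takes $O(L)$ steps outside the cores. Once in a core, it stays there and takes $O(L)$ more. **The seed set is therefore $O(L)$-contagious.**

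We now count the seeds added in (7). Each choice of $(n\bmod L,a,y)$ describes a set of density at most $1/(\theta L^d)$. There are $O(L^{d-3})$ vectors $a$ with $Q=0$ and $P=z$. For each of them, (7) selects $O(L/(z+1))$ residues $n$ and $O(1)$ levels. The case $P=0$ is the same. Summing over $z\le A$, the total seed density is
$$\frac1{d+1}+O\!\Big(\frac{\log L}{L^2}\Big).\tag{8}$$

For $d=3$ the logarithm can be removed. The layer $a_1=0$ has no leaks. By case 1, a chain cannot enter the layer $a_1=A$ from outside, because that layer has no level below 1. In that layer we use the potential $\tau_0+M(n\bmod L)$ and seed the sites with $L\mid n$. Elsewhere we use $\tau$ and (7) with $P=a_2$ and $Q=A-a_2$. Only $z=A$ then occurs in the count, and the added density is $O(L^{-2})$.

## IV. Results

### A. General thresholds

Equations (1) and (3), and the construction following (1), give the first result.

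**Theorem 1.** *On $\mathbb Z^d$, for $1\le\theta\le2d-1$ and $T\ge1$,*
$$\Delta_\theta(T)\ge c\,T^{-|\theta-d|-1}.$$
*For $\theta\le d$, this is the order of $\Delta_\theta(T)$.*

### B. Strict majority

**Theorem 2.** *On $\mathbb Z^d$ with $d\ge2$, for $T\ge2$,*
$$\frac c{T^2}\le\rho_{d+1}(T)-\frac1{d+1}\le\frac{C\log T}{T^2}.$$
*For $d=2$ and $d=3$, the upper bound holds without the logarithm.*

The lower bound is Theorem 1. For $d\ge3$, the upper bound follows from Section III E with $L$ a small multiple of $T$; bounded $T$ is absorbed in $C$. For $d=2$, it follows from Theorem 4(a) below and monotonicity in $T$.

The walls also improve the error term $O(N^{d-1})$ of [3,4] in the problem without a deadline.

**Corollary 3.** *Let $d\ge3$ and $2(d+1)\mid N$. The least number $m_N$ of seeds that activate the torus $\mathbb Z_N^d$ at threshold $d+1$ satisfies*
$$cN^{d-2}\le m_N-\frac{N^d}{d+1}\le CN^{d-2}\log N.$$
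*The upper bound is achieved by a set that takes $O(N)$ steps. For $d=3$ the logarithm can be omitted.*

Indeed, for large $N$ take $L=N/\theta$. The seed set of Section III is then invariant under $N\mathbb Z^d$, so it descends to the torus. Bounded $N$ is again absorbed in $C$.

For the lower bound, (2) holds on the torus with no boundary term, and $D$ activates the torus at threshold $d-1$. Hence $D$ meets each of $(N/2)^{d-2}$ disjoint translates of $\{0,1\}^{d-2}\times\mathbb Z_N^2$.

### C. The threshold $K-1$

The lattice experiments of [1] use $\theta=K-1$ on the square lattice and on the triangular lattice, which is called hexagonal there. The following is proved in Appendices B and C.

**Theorem 4.**

*(a) On the square lattice, for every $T\ge2$,*
$$\rho_3(T)\ge\frac13+\frac1{6T^2},$$
*with equality when $T$ is a power of two.*

*(b) On the triangular lattice, $\rho_5(T)-\frac12$ is of order $T^{-2}$.*

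*(c) On $\mathbb Z^d$ with $d=2^m$ and $m\ge1$, we have $\Delta_{2d-1}(T)=O(T^{-m-1})$.*

At the horizon $T=15$ used in [1], part (a) and $\rho_3(15)\le\rho_3(8)$ give
$$0.3340<\rho_3(15)<0.3360.$$
The truncated ordered solution quoted there for the infinite lattice has density $0.3778$. Ordered solutions thus adapt to a deadline far better than truncation suggests. Part (c) shows that the cost above the majority threshold can decay with arbitrarily large exponents as $d$ grows.

## V. Summary and conclusions

Above the majority threshold, the defects of a fast cascade must seed an equally fast cascade with the complementary threshold. For strict majority this forces a cost of order $T^{-2}$. Oblique walls attain this exponent in every dimension $d\ge3$, and a doubling construction attains it for $d=2$.

Two questions remain open. We do not know whether the logarithm is needed for $d\ge4$; in our construction it comes only from (7). For $d+2\le\theta\le2d-1$, we have not determined whether the exponent in Theorem 1 is sharp. The first such case is $\theta=5$ on the cubic lattice.

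## Appendix A: Explicit cores

We verify (5) in three cases.

**Odd $d\ge3$.** Take $w=3$ and $m=(d+1)/2$, with marks
$$0,\quad m,\quad m+d+3,\quad 2d+4.$$
The two outer blocks come first. Each has $m-1$ values, and all $2(m-1)=d-1$ of their lateral values are unavailable.

In the middle block, the unavailable lateral values are $m-2$ values below $0$, another $m-2$ values above $W$, and two values $u-d$ inside the block. The total is again $d-1$.

**Even $d\ge6$.** Take $w=2$, with marks
$$0,\quad d/2+2,\quad d+3.$$
The block $[d/2+3,d+2]$ comes first. Of its $d$ lateral values, only $0$ is available. The block $[1,d/2+1]$ comes second. Of its $d+2$ lateral values, exactly $d+1$, $d+2$ and $d+3$ are available.

**$d=4$.** Take $w=4$. The marks are $0,3,7,12,17$ for even $x_i$, and $0,5,9,14,17$ for odd $x_i$. The blocks are ordered as in the table. Lateral values are read in the opposite parity.

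| parity | block | unavailable lateral values |
|---|---|---|
| even | $[1,2]$ | $-3,-2,6$ |
| odd | $[15,16]$ | $11,19,20$ |
| odd | $[6,8]$ | $4,10,11$ |
| even | $[4,6]$ | $1,2,10$ |
| even | $[8,11]$ | $4,12,13$ |
| odd | $[10,13]$ | $14,15,16$ |
| odd | $[1,4]$ | $-3,-2,-1$ |
| even | $[13,16]$ | $18,19,20$ |

## Appendix B: Upper bounds for $\theta=K-1$

### 1. Doubling on $\mathbb Z^d$

For $d=2$, the following is the familiar self-similar pattern [1,7,8]. Codes were used to decycle hypercubes in [12].

Let $d=2^m$, and index the coordinates by $\mathbb F_2^m$. Let $H\subset\{0,1\}^d$ be the extended Hamming code, consisting of the words $h$ of even weight with $\sum_jh_j\,j=0$. It contains a fraction $1/(2d)$ of all words. Each word of odd weight is at distance 1 from exactly one codeword.

Given a seed set $S$, put
$$S'=\{x:\ \sigma(x)\text{ even},\ x\bmod2\notin H\}\ \cup\ \bigcup_{h\in H}(h+2S).$$
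Each odd site is the midpoint of a pair $h+2z$, $h+2z'$ with $h\in H$ and $z,z'$ adjacent. Its other $2d-2$ neighbors are seeds.

Let $t$ denote the activation times for $S$. By induction, under $S'$ the site $h+2z$ is active by time $2t_z$, and the midpoint by time $2\min(t_z,t_{z'})+1$.

Suppose that $S$ is $T$-contagious and that every edge has an endpoint active by time $T-1$. Then $S'$ has both properties with $2T$ in place of $T$. The checkerboard has them with $T=1$. Densities transform as $\rho'=(d-1+\rho)/(2d)$, so
$$\rho_{2d-1}(2^k)\le\frac{d-1}{2d-1}+\frac{(2d)^{-k}}{2(2d-1)}.$$
With monotonicity in $T$, this proves Theorem 4(c). For $d=2$ it is the upper bound in Theorem 4(a).

### 2. Combs on the triangular lattice

Seed one of the three sublattices. The other two form a honeycomb lattice. Label one of its classes by points $(a,b)\in\mathbb Z^2$. Label the other by triples $\{(a,b),(a+1,b),(a,b+1)\}$, each adjacent to its three members.

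Seed $(a,b)$ whenever $b$ is odd. The density is now $1/2$. The non-seeds form one infinite path, with pendant leaves, for each even $b$.

Let $L\ge4$. Whenever $b$ is even and $L\mid a+b$, seed $(a,b)$. Unless $2L\mid b$, also remove the seed at $(a,b-1)$. The density rises by $O(L^{-2})$.

Each path is now cut into segments of length $O(L)$. The freed site $(a,b-1)$ joins the end $(a-1,b)$ of one segment to the end $(a+1,b-2)$ of a segment below it, by a path of four edges. Each segment has at most one downward link, and there are none when $2L\mid b$.

The non-seeds therefore form trees of diameter $O(L)$. These activate from the leaves inward in $O(L)$ steps, which proves the upper bound in Theorem 4(b).

## Appendix C: Lower bounds in the plane

When $\theta=K-1$, a site with two inactive neighbors cannot activate. The complement of a $T$-contagious set therefore contains no cycle and no path on $2T+1$ sites. Each of its components is a tree, contained in the union of two balls of radius $T-1$ with adjacent centers.

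We count in a large box with $V$ sites, $s$ seeds and $\kappa$ trees, and omit boundary terms $o(V)$.

**Triangular lattice.** A tree with $n$ sites meets $6n-2(n-1)=4n+2$ triangular faces, and different trees meet different faces. Thus $4(V-s)+2\kappa\le2V$, that is, $s\ge(V+\kappa)/2$. Each tree has $O(T^2)$ sites, so $\kappa\ge c(V-s)/T^2$. This proves the lower bound in Theorem 4(b).

**Square lattice.** Let $e$ be the number of edges between two seeds. Counting all edges gives $2V=(V-s-\kappa)+(4s-e)$, or
$$3s=V+\kappa+e.\tag{9}$$

The union of the two balls has $T^2$ sites of each parity, and it contains a cycle when $T\ge2$. Every tree thus has at most $2T^2-1$ sites.

Call a tree *pure* if no unit square meeting it contains two adjacent seeds. An edge between seeds lies in two squares, each of which meets at most one tree. So at most $2e$ trees are impure.

For a pure tree we use a parity argument, related to Lemma 3.5 of [8]. Walk around the tree in the plane. Consecutive edges leaving it border a common unit square, so their seed endpoints are equal or diagonally opposite. Hence all seeds adjacent to the tree have the same parity.

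Suppose the tree has $p$ sites of that parity. Each has all four of its neighbors in the tree. The tree then has $4p$ edges and $4p+1$ sites, of which $3p+1\le T^2$ have the other parity. Its size is therefore at most
$$\beta=(4T^2-1)/3.$$

Impure trees have at most $2T^2-1\le3\beta/2$ sites. Summing over all trees gives $V-s\le\beta(\kappa+e)$. By (9), this becomes
$$2V\le(3\beta+1)(\kappa+e)=4T^2(\kappa+e).$$
Substituting back into (9) yields $s/V\ge\frac13+\frac1{6T^2}$, which completes the proof of Theorem 4(a).
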